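# The price of observing hierarchical hypergraphs from the top down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for networks with directed higher-order interactions can be designed sequentially, so that each layer of a hierarchy is estimated from its own and upstream measurements. We ask what this order costs in noise amplification. We consider hierarchies with layers of equal size, a top layer of sources, and dissipative coupling in the other layers, and associate to each an entropy $h$. For oscillating nodes and any coupling strength, every sequential observer that measures a fraction $p$ of a deep hierarchy amplifies noise by at least roughly $e^{h/p}$. For Lipschitz nodes with linear coupling, sufficiently strong for the given depth, using downstream measurements brings the amplification to at most $16/\sqrt p$. We compute the limiting entropy of wide and deep regular random hierarchies with $k$ heads and $\kappa$ tails per hyperedge and $\rho\ge2$ hyperedges per node. It is positive exactly when $k>\kappa(\rho-1)$. On these hierarchies, under strong linear coupling, a sequential design attains the exponent of the lower bound as $p\to0$.

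## I. Introduction

Many social and engineered networks are organized in levels, each driven by the one above it. The driving often involves groups of units, and can then be described by a directed hypergraph with hyperdiffusive coupling [1]. When only some units carry sensors, the states of the others have to be estimated.

Rank tests for the observability of hypergraph dynamics were given in [2]. Rizzello, Salzano, Boccaletti, and De Lellis [3] proposed an observer design for hyperdiffusive networks and tested it on random hierarchical hypergraphs. Their algorithm visits the strongly connected components from the sources downwards, and adds sensors to a component until its error is certified to converge. They also bound the error of a component in terms of the noise and of the errors upstream.

That bound is finite for each network, but it may grow from one layer to the next. This raises a question that, to our knowledge, has not been asked: is such growth due to the bound, to the choice of sensors and gains, or to the top-down order itself? On a graph, a strongly coupled node moves to an average of its drivers, and averaging does not enlarge errors. A hyperedge with several heads constrains only the mean of its heads, so a layer may have to extrapolate from the one above.

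The main contribution of this paper is to show that the order itself can have an exponential cost, and to determine the exponent. We work with layers of equal size, a top layer of sources, and dissipative coupling in the other layers.

- For oscillating nodes, an entropy of the hypergraph bounds from below the noise gain of every sequential observer. This holds for every sensor placement and coupling strength, and for nonlinear coupling (Theorem 1).
- For Lipschitz nodes with sufficiently strong linear coupling, we give a sequential design governed by the same entropy (Theorem 2). We also give a nonsequential design whose gain is polynomial in the inverse sensor density (Theorem 3).
- For a regular version of the hierarchies of [3], without hyperedges inside layers, the sequential bounds match asymptotically and the exponent is explicit (Theorem 4). For hyperedges with one tail and cardinality $\mathfrak c$, and at least two hyperedges per node, the cost is exponential exactly when there are fewer than $\mathfrak c$ hyperedges per node.

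Error growth along cascades is familiar from string stability [4], and noise magnification in network reconstruction was studied in [5]. Our lower bound adapts the volume argument behind data-rate theorems [6], [7], with depth in the role of time. The determinant count in our sequential design comes from online row sampling [8], where a related gap between online and offline selection appears. The random model is solved with the free-probability description of Lyapunov exponents [9]–[11].

Section II collects the preliminaries and Section III states the problem. Section IV proves the lower bound, and Section V designs the observers. Section VI treats random hierarchies, and Section VII concludes.

## II. Mathematical Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\underline\sigma$ for the smallest singular value, and $M^{\rm sym}=(M+M^{\rm T})/2$. Inequalities between symmetric matrices refer to the semidefinite order. The vector of ones is $\mathbf 1$, and $\log^+=\max\{\log,0\}$. A matrix $M$ acts on vectors with entries in $\mathbb R^n$ as $M\otimes I_n$.

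### B. Hierarchical Directed Hypergraphs

A directed hypergraph $\mathscr H=(\mathcal V,\mathcal E)$ has $N$ nodes, and each hyperedge $\epsilon$ has disjoint nonempty sets of tails $\mathcal T(\epsilon)$ and heads $\mathcal H(\epsilon)$. The hyperedge carries a weight $\sigma_\epsilon>0$ and probability vectors $\alpha_\epsilon,\beta_\epsilon\in\mathbb R^N$, supported on its tails and heads, respectively. The signed Laplacian is
$$
\mathcal L=\sum_{\epsilon\in\mathcal E}\sigma_\epsilon\mathbf 1_{\mathcal H(\epsilon)}(\beta_\epsilon-\alpha_\epsilon)^{\rm T},
$$
where $\mathbf 1_{\mathcal H(\epsilon)}$ is the indicator vector of the heads. Note that $\mathcal L\mathbf 1=0$.

We call $\mathscr H$ *hierarchical*, of depth $\ell\ge2$ and width $q$, if $\mathcal V$ is partitioned into layers $\mathcal V_1,\dots,\mathcal V_\ell$ of $q$ nodes each, and every hyperedge has its heads in a single layer $\mathcal V_j$, $j\ge2$, and its tails in $\mathcal V_{j-1}\cup\mathcal V_j$. Writing $u_{[j]}$ for the restriction of $u$ to $\mathcal V_j$, we have $(\mathcal Lu)_{[1]}=0$ and
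$$
(\mathcal Lu)_{[j]}=M_ju_{[j]}-B_ju_{[j-1]},\qquad j\ge2,
$$
for suitable $q\times q$ matrices $M_j$ and $B_j$.

### C. Row Selection and Free Probability

Sensors will be selected by the following result.

**Lemma 1** ([12, Theorem 3.5]). *Let $V\in\mathbb R^{m\times r}$ have orthonormal columns, and let $b$ be an integer with $r<b\le m$. A deterministic polynomial-time algorithm selects at most $b$ rows of $V$ that form a matrix of rank $r$ with smallest singular value at least $(\sqrt b-\sqrt r)/(\sqrt b+\sqrt m)$.*

The remaining facts are needed only for Section VI. Let $\mathcal A$ be the reduced $C^*$-algebra of a free group. Its faithful trace $\tau$ equals one on the identity and zero on all other group elements. Subalgebras are *free* if alternating products of their trace-zero elements have trace zero.

For a compactly supported probability measure $\mu\ne\delta_0$ on $[0,\infty)$, set
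$$
\psi_\mu(u)=\int\frac{ux}{1-ux}\,d\mu(x),\qquad S_\mu(z)=\frac{1+z}{z}\psi_\mu^{-1}(z).
$$
The function $S_\mu$ is analytic near $(\mu(\{0\})-1,0]$. For a positive operator $x$, the symbols $\psi_x$ and $S_x$ refer to its spectral law.

- **F1)** If $x,x'$ are free and positive with laws $\mu,\mu'$, then the law $\mu\boxtimes\mu'$ of $x^{1/2}x'x^{1/2}$ has transform $S_\mu S_{\mu'}$ [13]. If $x$ is invertible, then $S_{x^{-1}}(z)=1/S_x(-1-z)$ on $(-1,0)$ [14, Proposition 3.13].
- **F2)** If $\mu(\{0\})>0$, then $S_\mu(z)\to\infty$ as $z\downarrow\mu(\{0\})-1$. If $\mu(\{0\})=0$, the image of $\mu^{\boxtimes J}$ under $x\mapsto x^{1/J}$ converges weakly, as $J\to\infty$, to the law of $1/S_\mu(-Z)$ with $Z$ uniform on $(0,1)$ [10], [11, Lemma 1 and Theorem 2].
- **F3)** Evaluate a fixed noncommutative polynomial at independent uniform $q\times q$ permutation matrices and their transposes. As $q\to\infty$, its normalized trace and its norm on $\mathbf 1^\perp$ converge in probability to the trace and norm of the same polynomial in free generators and their inverses [15], [16, Theorem 3].

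## III. Network model and problem formulation

On a hierarchical hypergraph, we consider the network
$$
\dot x_i=f(x_i)+w_i(t)+\sigma\sum_{\epsilon:\,i\in\mathcal H(\epsilon)}\sigma_\epsilon\,g\Big(\sum_{r\in\mathcal V}(\alpha_\epsilon-\beta_\epsilon)_r\,x_r\Big),\tag{1}
$$
with outputs $y_i=x_i+\nu_i(t)$ for $i$ in a set $\mathcal O\subseteq\mathcal V$. Here $x_i\in\mathbb R^n$, $\sigma>0$ is the coupling strength, $f$ is locally Lipschitz, and $g$ is continuous with $g(0)=0$. The continuous signals $w_i$ and $\nu_i$ are model errors and measurement noise. We denote by $C$ the matrix that selects the entries in $\mathcal O$, and by $C_j$ its analogue within layer $j$.

Each result will state which of the following hypotheses it needs.

- **H1)** $M_j^{\rm sym}>0$ for all $j\ge2$. We then set $A_j=M_j^{-1}B_j$, and fix $a\ge1$ such that $M_j^{\rm sym}\ge I/a$, $\|M_j\|\le a$, and $\|A_j\|\le a$.
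- **H2)** $g$ is differentiable at $0$, and $\dot s=f(s)$ has a bounded solution with $\limsup_{t\to\infty}\|\dot s(t)\|>0$.
- **H3)** $g(z)=z$, and $f$ is globally Lipschitz with constant $\lambda$.

H1 is the strong-coupling form of the dissipativity test in [3, Theorem 2]. H2 holds for periodic and chaotic nodes. H2 and H3 hold together, for instance, for linearly coupled Chua circuits.

An *observer* is any map from output signals to estimates $\hat x(\cdot)$. It is *sequential* if, for every $j$, the estimate $\hat x_{[j]}$ depends only on the outputs of layers $1,\dots,j$. The algorithm of [3] returns sequential observers, because every strongly connected component lies in one layer and is never corrected with downstream outputs.

We say that an observer has *gain* $\gamma$ if
$$
\limsup_{t\to\infty}\frac{\|x_{[j]}(t)-\hat x_{[j]}(t)\|}{\sqrt q}\le\gamma\delta,\qquad j=1,\dots,\ell,\tag{2}
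$$
for every $\delta\ge0$ and every solution on $[0,\infty)$ with $\|w_i(t)\|,\|\nu_i(t)\|\le\delta$ for all $i,t$. The case $\delta=0$ is asymptotic reconstruction of the state.

*Noise amplification problem.* Given $p\in(0,1]$, determine how small the gain can be with at most $pN$ measured nodes, for sequential and for unrestricted observers.

Under H1, let $X_1=I$ and $X_j=A_j\cdots A_2$. The kernel of $\mathcal L$ consists of the vectors with $u_{[j]}=X_ju_{[1]}$ for all $j$. We define the *entropy* of the hierarchy as
$$
h(\mathscr H)=\frac1{2N}\log\det\sum_{j=1}^{\ell}X_j^{\rm T}X_j .\tag{3}
$$
It is the logarithmic volume expansion, per node, of the map $u_{[1]}\mapsto u$.

## IV. Noise Amplification Analysis

We first reduce the problem to a static inequality. The idea is that small phase shifts distributed according to a vector of $\ker\mathcal L$ are not resisted by the coupling.

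**Lemma 2.** *Under H2, if a sequential observer has gain $\gamma$, then*
$$
\|u_{[j]}\|\le\gamma\sqrt q\,\max\{|u_i|:i\in\mathcal O\cap(\mathcal V_1\cup\dots\cup\mathcal V_j)\}\tag{4}
$$
*for all $u\in\ker\mathcal L$ and all $j$. An empty maximum is zero.*

*Proof.* Let $b$ be the maximum in (4), let $v=\limsup\|\dot s\|$, and fix $v'>v$. After a time shift, $s$ is defined on $[-1,\infty)$ and $\|\dot s\|\le v'$ there. For small $\eta>0$, set $x_i^\pm(t)=s(t\pm\eta u_i)$. Since $\dot s=f(s)$ is Lipschitz in time,
$$
x_i^\pm=s\pm\eta u_i\dot s+O(\eta^2)
$$
uniformly for $t\ge0$. The coupling term of node $i$ in (1) is therefore
$$
\mp\sigma\eta(\mathcal Lu)_i\,Dg(0)\dot s+o(\eta)=o(\eta).
$$
As $\dot x_i^\pm=f(x_i^\pm)$, both $x^+$ and $x^-$ solve (1) with model errors that are uniformly $o(\eta)$.

Choose $\nu_i^\pm=s-x_i^\pm$ at the sensors of layers $1,\dots,j$, and zero noise elsewhere. All model errors and noises are then bounded by some $\delta=\eta v'b+o(\eta)$. The two solutions give the same outputs in layers $1,\dots,j$, and hence the same estimate of layer $j$. By (2) and the triangle inequality,
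$$
2\eta v\|u_{[j]}\|\le2\gamma\sqrt q\,\eta v'b+o(\eta).
$$
Divide by $\eta$, let $\eta\to0$, and then let $v'\to v$. ∎

We can now state the lower bound.

**Theorem 1.** *Assume H1 and H2, and let $\sigma>0$ and $p\in(0,1]$. If a sequential observer with at most $pN$ measured nodes has gain $\gamma$, then*
$$
\gamma\ge\frac{\sqrt p}{7a}\exp\left[\frac1p\Big(h(\mathscr H)-\frac{\log\ell}{2\ell}\Big)\right].\tag{5}
$$

*Proof.* Let $m_j=|\mathcal O\cap\mathcal V_j|$. Inequality (4) with $j=1$ forces $m_1=q$, and with $u=\mathbf 1$ it gives $\gamma\ge1$. Consider the symmetric convex bodies
$$
\mathcal K_j=\{z\in\mathbb R^q:\|C_iX_iz\|_\infty\le1\text{ for all }i\le j\}.
$$
Then $\mathcal K_1=[-1,1]^q$, and (4) gives $\|X_jz\|\le\gamma\sqrt q$ on $\mathcal K_j$. We will use that the unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$.

Fix $j\ge2$ with $m_j>0$. Since $X_j=A_jX_{j-1}$, the set $C_jX_j\mathcal K_{j-1}$ lies in the ball of radius $a\gamma\sqrt q$. Tile $\mathbb R^{m_j}$ by cubes of side $2$. The cubes that meet this ball lie in the ball of radius $3a\gamma\sqrt q$, so their number is at most
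$$
N_j=\big(7a\gamma\sqrt{q/m_j}\big)^{m_j}.
$$
The preimage $\mathcal Q\subseteq\mathcal K_{j-1}$ of one such cube thus has volume at least $\operatorname{vol}(\mathcal K_{j-1})/N_j$. Moreover, $(\mathcal Q-\mathcal Q)/2\subseteq\mathcal K_j$. The Brunn–Minkowski inequality yields
$$
\operatorname{vol}(\mathcal K_j)\ge\operatorname{vol}(\mathcal K_{j-1})/N_j.\tag{6}
$$
This also holds when $m_j=0$, with $N_j=1$.

On the other hand, $\mathcal K_\ell$ lies in the ellipsoid $\sum_j\|X_jz\|^2\le\gamma^2q\ell$. By (3),
$$
\operatorname{vol}(\mathcal K_\ell)\le\big(\gamma\sqrt{2\pi e\ell}\big)^qe^{-Nh(\mathscr H)}.
$$
Combining this with (6), and using $m_1=q$ and $\sqrt{2\pi e}/2\le7a$, we obtain
$$
Nh(\mathscr H)\le\frac q2\log\ell+\sum_{j=1}^\ell m_j\log\big(7a\gamma\sqrt{q/m_j}\big).
$$
The function $z\mapsto z\log(7a\gamma/\sqrt z)$ is concave and increasing on $[0,1]$. Hence the last sum is at most $Np\log(7a\gamma/\sqrt p)$, which gives (5). ∎

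*Remark 1.* The proof uses (2) only for arbitrarily small $\delta$ and for solutions uniformly close to a synchronous one. The bound therefore also applies to observers with only local guarantees.

*Remark 2.* Under H1 and H3, with $f$ smooth and $\sigma>a\lambda$, every component below the top layer passes the test of [3, Theorem 2] without sensors. The algorithm of [3] then measures only $\mathcal V_1$. If H2 also holds, (5) shows that the gain is at least $e^{\ell h(\mathscr H)}/(7a\ell)$.

*Example.* Take $q=3$. Let node $i$ of each layer but the last be the tail of one hyperedge, whose heads are the two nodes of the next layer with labels other than $i$. With $\sigma_\epsilon=1$ and equal head weights, $A_j=\mathbf 1\mathbf 1^{\rm T}-2I$ has eigenvalues $1,-2,-2$, and H1 holds with $a=2$. Thus $h(\mathscr H)\to\frac23\log2$ as $\ell\to\infty$, and the bound (5) tends to $2^{2/(3p)}\sqrt p/14$.

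## V. Design of the observer

Let $\mathcal V_1\subseteq\mathcal O$. We use a prediction-correction observer as in [3], corrected at the sources only, followed by a static read-out $K\in\mathbb R^{N\times|\mathcal O|}$:
$$
\begin{aligned}
\dot\xi_i&=f(\xi_i)+(\lambda+1)(y_i-\xi_i),&&i\in\mathcal V_1,\\
\dot\xi_i&=f(\xi_i)-\sigma(\mathcal L\xi)_i,&&i\notin\mathcal V_1,\\
\hat x&=\xi+K(y-C\xi).
\end{aligned}\tag{7}
$$
This observer is sequential whenever $K$ is block lower triangular with respect to the layers.

**Lemma 3.** *Assume H1 and H3. Suppose that $KCu=u$ for all $u\in\ker\mathcal L$, and that $\|(K\nu)_{[j]}\|\le\gamma\sqrt q\max_i\|\nu_i\|$ for all $\nu$ and $j$. Then (7) has gain $\gamma+1$, from any initial condition, for all $\sigma\ge\sigma_0$. The threshold $\sigma_0$ depends only on $\lambda$, $a$, $\ell$, and an upper bound on $\|K\|$.*

*Proof.* Let $e=x-\xi$, and for a signal $z$ write $|z|=\limsup_{t\to\infty}\|z(t)\|/\sqrt q$. The equations of the sources give
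$$
|e_{[1]}|\le(\lambda+2)\delta,\qquad|\dot e_{[1]}|\le(2\lambda+2)(\lambda+2)\delta.
$$
For $j\ge2$, set $\zeta_j=e_{[j]}-A_je_{[j-1]}$. Then $\dot e_{[j]}=\phi_j-\sigma M_j\zeta_j$, with $\|\phi_j\|\le\lambda\|e_{[j]}\|+\delta\sqrt q$. By H1, the upper right derivative of $\|\zeta_j\|$ is at most
$$
-(\sigma/a-\lambda)\|\zeta_j\|+\lambda a\|e_{[j-1]}\|+a\|\dot e_{[j-1]}\|+\delta\sqrt q.
$$
For $\sigma\ge2a(\lambda+1)$, it follows that
$$
\begin{aligned}
\sigma|\zeta_j|&\le2a\big(\lambda a|e_{[j-1]}|+a|\dot e_{[j-1]}|+\delta\big),\\
|e_{[j]}|&\le a|e_{[j-1]}|+|\zeta_j|,\\
|\dot e_{[j]}|&\le\lambda|e_{[j]}|+\delta+a\sigma|\zeta_j|.
\end{aligned}
$$
By induction on $j$, we get $|\zeta_j|\le c\delta/\sigma$, where $c$ depends only on $\lambda,a,\ell$.

Define $\tilde e_{[j]}=e_{[j]}-X_je_{[1]}$. Then $\tilde e_{[1]}=0$ and $\tilde e_{[j]}=A_j\tilde e_{[j-1]}+\zeta_j$, so $|\tilde e|\le c'\delta/\sigma$ for another such constant $c'$. Since $\mathcal L(e-\tilde e)=0$,
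$$
x-\hat x=(I-KC)\tilde e-K\nu.
$$
It suffices to require also $\sigma\ge c'(1+\|K\|)$. ∎

On graphs, and more generally with one head per hyperedge, the top-down order is harmless.

**Corollary 1.** *Assume H1 and H3. If every hyperedge has one head, then for sufficiently large $\sigma$ a sequential observer that measures only $\mathcal V_1$ has gain $2$.*

*Proof.* The off-diagonal entries of $M_j$ are nonpositive, so by H1 it is a nonsingular M-matrix. Thus $M_j^{-1}$, like $B_j$, has nonnegative entries. Since $A_j\mathbf 1=\mathbf 1$, every $X_j$ is row stochastic. Apply Lemma 3 with $(K\nu)_{[j]}=X_j\nu$ and $\gamma=1$. ∎

### A. Sequential Design

Fix an integer $D$ with $1\le D\le\ell$, and divide the layers into consecutive *windows* of $D$ layers, the last possibly shorter. Within a window, we number the layers from $1$ and define the products $X_j$ starting from its first layer. Let
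$$
h_D=\frac1{2N}\sum_{\text{windows}}\log\det\sum_{j\text{ in the window}}X_j^{\rm T}X_j,
$$
so that $h_\ell=h(\mathscr H)$. Algorithm 1 is run on each window. It spends about one sensor on each direction in which the uncertainty has become large.

> **Algorithm 1.** Sequential sensor selection in a window
>
> **Input:** the matrices $X_j$, a number $\theta>1$, and $\varepsilon$ with $\varepsilon q\in\{1,\dots,q\}$.
>
> **Initialization:** measure the whole first layer, and set $G_1=I$.
>
> **Main loop:** for each subsequent layer $j$:
>
> 1. Let the columns of $V_j$ be the left singular vectors of $Z_j=X_jG_{j-1}^{-1/2}$ whose singular values exceed $\vartheta=4\theta/\varepsilon$. Let $r_j$ be their number.
> 2. If $r_j=0$, measure no node. Otherwise, if $r_j+\varepsilon q\ge q$, measure the whole layer. In the remaining case, measure the nodes selected by Lemma 1 for $V_j$ with $b=r_j+\varepsilon q$.
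> 3. Set $G_j=G_{j-1}+X_j^{\rm T}C_j^{\rm T}C_jX_j$.
>
> **Output:** the measured nodes and the read-out $(Ky)_{[j]}=X_jG_j^{-1}\sum_{i\le j}X_i^{\rm T}C_i^{\rm T}y_{[i]}$.

**Theorem 2.** *Assume H1 and H3. Algorithm 1 gives*
$$
\frac{|\mathcal O|}N\le\frac{\lceil\ell/D\rceil}{\ell}+\varepsilon+\frac{h_D}{\log\theta}.\tag{8}
$$
*The resulting observer (7) is sequential, and has gain $25\theta\sqrt D/\varepsilon^2$ for all $\sigma\ge\sigma_0(\lambda,a,\ell,\theta,\varepsilon)$.*

*Proof.* If $r_j>0$, then $C_jV_j$ has full column rank and $\underline\sigma(C_jV_j)\ge\varepsilon/4$. This is clear when the whole layer is measured. Otherwise it follows from Lemma 1, since
$$
\frac{\sqrt b-\sqrt{r_j}}{\sqrt b+\sqrt q}\ge\frac{b-r_j}{4q}=\frac\varepsilon4.
$$
As $Z_jZ_j^{\rm T}\ge\vartheta^2V_jV_j^{\rm T}$, we get
$$
\frac{\det G_j}{\det G_{j-1}}=\det(I+C_jZ_jZ_j^{\rm T}C_j^{\rm T})\ge(\vartheta\varepsilon/4)^{2r_j}=\theta^{2r_j}.
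$$
The last $G_j$ of a window is at most the sum of $X_j^{\rm T}X_j$ over that window. Summing logarithms over all layers and windows gives $\sum r_j\le Nh_D/\log\theta$, and (8) follows.

Next, suppose that $j\ge2$ and $z^{\rm T}G_jz\le1$. Write $X_jz=V_j\zeta+u^\perp$, with $u^\perp$ orthogonal to the columns of $V_j$. From $z^{\rm T}G_{j-1}z\le1$ we have $\|u^\perp\|\le\vartheta$. From $\|C_jX_jz\|\le1$ we then have $\|\zeta\|\le4(1+\vartheta)/\varepsilon$. Therefore
$$
\|X_jG_j^{-1/2}\|\le\vartheta+\frac{4(1+\vartheta)}\varepsilon\le\frac{24\theta}{\varepsilon^2},
$$
and the same bound is trivial for $j=1$.

The block row $K_j$ of the read-out satisfies $K_jK_j^{\rm T}=X_jG_j^{-1}X_j^{\rm T}$, so its norm is at most $24\theta/\varepsilon^2$. It uses at most $qD$ outputs, all from layers up to $j$. Finally, $KCu=u$ on $\ker\mathcal L$ by the definition of $G_j$. Lemma 3 applies with $\gamma=24\theta\sqrt D/\varepsilon^2$. ∎

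*Remark 3.* The threshold $\sigma_0$ obtained in Lemma 3 grows exponentially with the depth. A gain $e^{O(1/p)}$, with a worse constant, is available under H1 and H3 for all $\sigma\ge2a(\lambda+1)$ and all $\ell\ge2/p$. Measure the first layer of each window, use these outputs as estimates, and run the model in the other layers. In the notation of Lemma 3, the errors of the unmeasured layers obey $|e_{[j]}|\le2a^3|e_{[j-1]}|+\delta$. The gain is thus at most $(3a^3)^{D-1}$, and one can take $D=\lceil2/p\rceil$.

### B. Using Downstream Measurements

Without the sequential constraint, the entropy disappears from the gain.

**Theorem 3.** *Assume H1 and H3, and let $9/\ell\le p\le1$. For all $\sigma\ge\sigma_0(\lambda,a,\ell)$, there is an observer (7) with at most $pN$ measured nodes and gain $16/\sqrt p$.*

*Proof.* Use windows of length $D=\lceil9/p\rceil\le\ell$. If a window has at most four layers, measure all its nodes and use the identity read-out.

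For any other window, the restrictions of the vectors of $\ker\mathcal L$ lie in the $q$-dimensional range of the stacked matrices $X_j$. Let the columns of $V$ be an orthonormal basis of this range. Lemma 1 selects at most $4q$ nodes, with selection matrix $C'$, such that $\underline\sigma(C'V)\ge1/(2+\sqrt D)$. The read-out $V(C'V)^\dagger$, where $\dagger$ denotes the pseudoinverse, is exact on that range and has norm at most $2+\sqrt D$. It maps noise bounded by $\delta$ at each sensor to a vector of norm at most
$$
2(2+\sqrt D)\,\delta\sqrt q\le4\sqrt D\,\delta\sqrt q.
$$
After adding $\mathcal V_1$ to the measured nodes, their fraction is at most $(1+4\lceil\ell/D\rceil)/\ell\le9/D\le p$. Lemma 3 gives the gain $5\sqrt D\le5\sqrt{10/p}\le16/\sqrt p$. ∎

## VI. Application to random hierarchical hypergraphs

Fix integers $k,\kappa\ge1$ and $\rho\ge2$. We join each pair of consecutive layers by $\rho$ independent batches of $q$ hyperedges. A batch is generated by $k+\kappa$ independent uniform permutations of $\{1,\dots,q\}$. The heads of its $v$-th hyperedge are the images of $v$ under the first $k$ permutations, taken in the downstream layer. Its tails are the remaining images, taken in the upstream layer. We condition on no hyperedge repeating a node, and use $\sigma_\epsilon=1$ and uniform $\alpha_\epsilon,\beta_\epsilon$.

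Interior nodes have in-degree $d=k\rho$ and out-degree $d'=\kappa\rho$. The cases $\kappa=1$ and $k=1$ correspond to the source and sink hyperedges of [3]. We write *w.h.p.* for "with probability tending to one as $q\to\infty$, all other parameters being fixed."

**Lemma 4.** *H1 holds w.h.p., with a constant $a$ depending only on $k,\kappa,\rho$. As $q\to\infty$, $h(\mathscr H)$ converges in probability to a constant $h^{(\ell)}$. Moreover, there is a compactly supported probability measure $\mu$ on $[0,\infty)$, with $\mu(\{0\})=0$ and*
$$
S_\mu(z)=\frac{(d'+z)(\rho-1-z)}{(1+z)(d-1-z)},\tag{9}
$$
*such that, for every product $Y=A_{j+J}\cdots A_{j+1}$, the following limits hold in probability:*

1. *the eigenvalue distribution of $Y^{\rm T}Y$ converges weakly to $\mu^{\boxtimes J}$;*
2. *$\|Y\|^2\to\max\{1,\max\operatorname{supp}\mu^{\boxtimes J}\}$.*

The proof is in the Appendix. Define
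$$
h_\star=\frac12\int_0^1\log^+\frac{(1-z)(d-1+z)}{(\rho-1+z)(d'-z)}\,dz.\tag{10}
$$

**Theorem 4.** *Consider the random hierarchy above. Below, $\sigma_0$ does not depend on $q$.*

1. *Let $k\le\kappa(\rho-1)$ and assume H3. There is $\gamma_0=\gamma_0(k,\kappa,\rho)$ such that, for every $\ell$, w.h.p. a sequential observer that measures only $\mathcal V_1$ has gain $\gamma_0$ for all $\sigma\ge\sigma_0$.*
2. *Let $k>\kappa(\rho-1)$. Then $h_\star>0$. Given $\eta>0$, for all sufficiently small $p$ and all $\ell\ge\ell_0(p,\eta)$, the following statements hold w.h.p.*
   - *(a) Under H2, for every $\sigma>0$, no sequential observer with at most $pN$ measured nodes has gain below $e^{(h_\star-\eta)/p}$.*
   - *(b) Under H3, for all $\sigma\ge\sigma_0$, Algorithm 1 yields a sequential observer with at most $pN$ measured nodes and gain $e^{(h_\star+\eta)/p}$.*

*Proof.* Let
$$
\chi=\frac1{S_\mu(0)}=\frac{k\rho-1}{\kappa\rho(\rho-1)}.
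$$
Since the parameters are integers and $\rho\ge2$, we have $\chi<1$ in case 1 and $\chi>1$ in case 2.

*Case 1.* Choose $z_0>0$ such that $1/S_\mu$ is analytic and bounded by $1$ in modulus on $|z|\le z_0$. By F1, the series $\psi=\psi_{\mu^{\boxtimes J}}(u)$ satisfies $\psi=u(1+\psi)S_\mu(\psi)^{-J}$. Lagrange inversion and Cauchy's estimate give
$$
\int x^r\,d\mu^{\boxtimes J}(x)=\frac1r[z^{r-1}]\big((1+z)S_\mu(z)^{-J}\big)^r\le z_0(1+1/z_0)^r,
$$
where $[z^{r-1}]$ extracts a Taylor coefficient. Hence every $\mu^{\boxtimes J}$ is supported in $[0,1+1/z_0]$. By Lemma 4, w.h.p. $\|X_j\|^2\le2+1/z_0$ for all $j\le\ell$. Lemma 3, with $(K\nu)_{[j]}=X_j\nu$, gives the claim with $\gamma_0=1+\sqrt{2+1/z_0}$.

*Case 2.* The integrand in (10) is continuous and equals $\log\chi>0$ at $z=0$, so $h_\star>0$. We first show that
$$
h^{(\ell)}\to h_\star\quad\text{as }\ell\to\infty.\tag{11}
$$
Set $\Lambda_J=\frac12\int\log(1+x)\,d\mu^{\boxtimes J}(x)$. We have $0\le\log(1+x)-\log^+x\le\log2$, and $\mu^{\boxtimes J}$ is supported in $[0,a^{2J}]$. Therefore F2 and (9) give $\Lambda_J/J\to h_\star$.

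Fix $J$, and let $R=\lfloor(\ell-1)/J\rfloor$. Then
$$
I+X_\ell^{\rm T}X_\ell\le\sum_{j=1}^\ell X_j^{\rm T}X_j\le Ja^{2J}\sum_{i=0}^RX_{iJ+1}^{\rm T}X_{iJ+1}.
$$
For a symmetric $G\ge I$ and a square $Y$,
$$
\det(I+Y^{\rm T}GY)=\det G\,\det(G^{-1}+YY^{\rm T})\le\det G\,\det(I+Y^{\rm T}Y).
$$
Applying this inequality $R$ times, with $Y_i=A_{iJ+1}\cdots A_{(i-1)J+2}$, we obtain
$$
\det\sum_{i=0}^RX_{iJ+1}^{\rm T}X_{iJ+1}\le\prod_{i=1}^R\det(I+Y_i^{\rm T}Y_i).
$$
Letting $q\to\infty$ and using Lemma 4 yields
$$
\frac{\Lambda_{\ell-1}}\ell\le h^{(\ell)}\le\frac{\log(Ja^{2J})}{2\ell}+\frac{\Lambda_J}J.
$$
Now (11) follows by letting $\ell\to\infty$ and then $J\to\infty$.

For (a), take $\ell$ so large that $h^{(\ell)}-(\log\ell)/(2\ell)>h_\star-\eta/2$. By Theorem 1, w.h.p. every sequential observer with at most $pN$ measured nodes satisfies
$$
\gamma\ge\frac{\sqrt p}{7a}\,e^{(h_\star-\eta/2)/p}.
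$$
For small $p$, this is at least $e^{(h_\star-\eta)/p}$.

For (b), apply Theorem 2 with
$$
D=\lceil p^{-2}\rceil,\qquad\varepsilon=\lceil p^2q\rceil/q,\qquad\theta=e^{(h_\star+\eta/2)/p}.
$$
For small $p$, (11) gives $h^{(D)}<h_\star+\eta/4$. Each complete window is a random hierarchy of depth $D$, and an incomplete one contributes at most $\log(Da^{2D})/(2\ell)$ to $h_D$. Thus, for large $\ell$, w.h.p. $h_D\le h_\star+\eta/3$. For large $q$ we have $p^2\le\varepsilon\le2p^2$, and (8) gives
$$
\frac{|\mathcal O|}N\le4p^2+p\,\frac{h_\star+\eta/3}{h_\star+\eta/2}\le p
$$
when $p$ is small. The gain is at most $25\theta\sqrt D/p^4$, which is at most $e^{(h_\star+\eta)/p}$ for small $p$. Finally, $\|K\|\le24\theta\sqrt\ell/p^4$, so $\sigma_0$ does not depend on $q$. ∎

For source hyperedges of cardinality $\mathfrak c$, we have $\kappa=1$ and $k=\mathfrak c-1$, so case 2 is $\rho<\mathfrak c$. The integrand of (10) is then positive for $z<1-\rho(\rho-1)/(d-1)$, and integration gives
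$$
h_\star=\frac12\log\frac{(d-\rho)^{d-\rho}\,(d+\rho-1)^{d+\rho-1}\,(\rho-1)^{2(\rho-1)}}{(d-1)^{2(d-1)}\,\rho^{2\rho}}.
$$
For three-body interactions with two hyperedges per node, $h_\star=\frac12\log(3125/2916)$. Table I lists further values.

**Table I.** The exponent $h_\star$ for source hyperedges, rounded to three decimals.

| | $\rho=2$ | $\rho=3$ | $\rho=4$ | $\rho=5$ |
|---|---|---|---|---|
| $\mathfrak c=2$ (graphs) | 0 | 0 | 0 | 0 |
| $\mathfrak c=3$ | 0.035 | 0 | 0 | 0 |
| $\mathfrak c=4$ | 0.150 | 0.019 | 0 | 0 |
| $\mathfrak c=5$ | 0.255 | 0.075 | 0.012 | 0 |

## VII. Conclusions

We studied the noise amplification caused by estimating a hierarchical network from the top down. In deep hierarchies of oscillating nodes with entropy bounded away from zero, it is exponential in the inverse sensor density, whatever the placement, the correction gains, or the coupling strength. For Lipschitz nodes under sufficiently strong linear coupling, the effect requires hyperedges with several heads, and downstream measurements remove it. On regular random hierarchies we found both its threshold and its exact exponent.

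Three questions remain open. Our upper bounds use linear coupling, whereas the lower bound does not. The sharp sequential bound and the nonsequential bound also need a coupling strength that grows with the depth, and we do not know the optimal exponents at fixed strength. Finally, the generator of [3] samples hyperedges independently. Its irregular degrees can violate H1, so its threshold may differ from the regular one.

## Appendix: Proof of Lemma 4

For one pair of layers, let $W=[W_1,\dots,W_\rho]$ and $T=[T_1,\dots,T_\rho]$ be the head and tail incidence matrices. Each $W_i$ is a sum of $k$ permutation matrices, and each $T_i$ is a sum of $\kappa$. Then
$$
M_j=\frac1kWW^{\rm T},\qquad B_j=\frac1\kappa WT^{\rm T},\qquad A_j=\frac k\kappa(WW^{\rm T})^{-1}WT^{\rm T}.
$$
The probability that no hyperedge repeats a node has a positive limit, by the asymptotic count of Latin rectangles [17]. Convergence in probability therefore survives the conditioning, and we may take the permutations independent. We use sans-serif letters for the operators obtained by replacing them with free generators. Matrices over $\mathcal A$ carry the normalized trace.

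*Step 1: invertibility.* The operator $\mathsf W$ is the incidence operator of a bipartite graph in which nodes have degree $d$ and hyperedges have degree $k$. This graph is a forest, since a cycle would give a nonempty reduced word equal to the identity. Root each tree at a node. Write $\mathsf W=\mathsf W'+\mathsf W''$, where $\mathsf W'$ records the parent of each hyperedge and $\mathsf W''$ its $k-1$ children.

Every node is the parent of at least $d-1$ hyperedges and a child of at most one. Hence $\|\mathsf W'^*\xi\|^2\ge(d-1)\|\xi\|^2$ and, by Cauchy–Schwarz, $\|\mathsf W''^*\xi\|^2\le(k-1)\|\xi\|^2$. Since $d>k$,
$$
\mathsf W\mathsf W^*\ge\big(\sqrt{d-1}-\sqrt{k-1}\big)^2>0.
$$

*Step 2: convergence.* The line spanned by $\mathbf 1$ and its orthogonal complement are invariant under all permutation matrices. On that line, $WW^{\rm T}=kd$ and $A_j=1$. Apply F3 to $kdI-WW^{\rm T}$. By Step 1, the spectrum of $WW^{\rm T}$ lies w.h.p. in a compact subinterval of $(0,\infty)$ depending only on $k$ and $\rho$. Together with $\|B_j\|\le d$, this proves H1 with a uniform constant.

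On that interval, the inverse is a uniform limit of polynomials. Thus F3 extends to polynomials in the $A_j$ and their transposes, and to traces of continuous functions of symmetric such polynomials. In particular, $h(\mathscr H)$ converges.

The limits $\mathsf A_j$ involve disjoint sets of generators, so they are free copies of one operator $\mathsf A$. Let $\mu$ be the law of $\mathsf A^*\mathsf A$. If $\mathsf Y$ is free from $\mathsf A$, traciality shows that $\mathsf Y^*\mathsf A^*\mathsf A\mathsf Y$ has law $\mu\boxtimes\operatorname{law}(\mathsf Y\mathsf Y^*)$, and that $\mathsf Y\mathsf Y^*$ and $\mathsf Y^*\mathsf Y$ have the same law. Induction proves limit 1. Limit 2 follows from the convergence of norms on $\mathbf 1^\perp$ and the faithfulness of $\tau$.

*Step 3: two identities.* For a $1\times m$ row $\mathsf R$ over $\mathcal A$, traciality gives $\psi_{\mathsf R\mathsf R^*}=m\,\psi_{\mathsf R^*\mathsf R}$. Therefore
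$$
S_{\mathsf R^*\mathsf R}(z/m)=\frac{m+z}{1+z}\,S_{\mathsf R\mathsf R^*}(z).\tag{12}
$$
Let $\mathsf Q$ be a positive $m\times m$ matrix over $\mathcal A$ that is free from $\mathsf R^*\mathsf R$. Applying (12) to $\mathsf R\mathsf Q^{1/2}$ and to $\mathsf R$, and using F1, we get
$$
S_{\mathsf R\mathsf Q\mathsf R^*}(z)=S_{\mathsf R\mathsf R^*}(z)\,S_{\mathsf Q}(z/m).\tag{13}
$$

*Step 4: the incidence operators.* Let $\mathsf U=[\mathsf u_1,\dots,\mathsf u_d]$ list the head generators. Then $\mathsf U\mathsf U^*=d$ and $\mathsf W\mathsf W^*=\mathsf UP\mathsf U^*$, where $P=I_\rho\otimes\mathbf 1_k\mathbf 1_k^{\rm T}$. The matrix $P$ is $k$ times a projection of normalized trace $1/k$, so $S_P(z)=(1+z)/(1+kz)$.

We claim that $P$ and $\mathsf U^*\mathsf U$ are free. A trace-zero polynomial in $P$ is a scalar matrix with zero diagonal. A trace-zero polynomial in $\mathsf U^*\mathsf U$ is a multiple of $\mathsf U^*\mathsf U-I$, which has zero diagonal and off-diagonal entries $\mathsf u_i^*\mathsf u_{i'}$. The entries of an alternating product of two or more such matrices are combinations of nonempty reduced words, and so have trace zero. This proves the claim. By (13), and the same argument for the tails,
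$$
S_{\mathsf W\mathsf W^*}(z)=\frac{d+z}{kd(\rho+z)},\qquad S_{\mathsf T\mathsf T^*}(z)=\frac{d'+z}{\kappa d'(\rho+z)}.\tag{14}
$$

*Step 5: the transfer operator.* We have $\mathsf A^*\mathsf A=(k/\kappa)^2\,\mathsf T\mathsf Q\mathsf T^*$, with $\mathsf Q=\mathsf W^*(\mathsf W\mathsf W^*)^{-2}\mathsf W$. Apply (12) to $\mathsf R=(\mathsf W\mathsf W^*)^{-1}\mathsf W$, for which $\mathsf R\mathsf R^*=(\mathsf W\mathsf W^*)^{-1}$. With F1 and (14), this gives
$$
S_{\mathsf Q}(z/\rho)=\frac{\rho+z}{1+z}\cdot\frac{kd(\rho-1-z)}{d-1-z}.\tag{15}
$$

It remains to check that $\mathsf Q$ and $\mathsf T^*\mathsf T$ are free. Permuting the batches, or changing the sign of all generators of one batch, preserves $\tau$ and conjugates $\mathsf Q$ by a signed permutation matrix. For any polynomial in $\mathsf Q$, the scalar matrix of the traces of its entries therefore commutes with all signed permutation matrices, and is a multiple of the identity. Thus every entry of a trace-zero polynomial in $\mathsf Q$ has trace zero. The same holds for $\mathsf T^*\mathsf T$. These entries belong to the algebras of the head and tail generators, respectively, which are free. Hence all alternating products have trace zero.

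Now (13) gives $S_\mu(z)=(\kappa/k)^2S_{\mathsf T\mathsf T^*}(z)S_{\mathsf Q}(z/\rho)$, which is (9) by (14) and (15). By analyticity, (9) holds throughout $(\mu(\{0\})-1,0]$. Its right-hand side has no pole in $(-1,0]$, so F2 implies $\mu(\{0\})=0$. ∎
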